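\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\bf An Elementary Proof of the Convergence Rates of Kernel Cauchy Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy loss makes it possible to estimate a regression function when the noise is too heavy-tailed to have a mean. Wen, Betken and Koolen (2025) proved that the \textit{kernel Cauchy ridge regressor} (\textit{KCRR}) attains an almost minimax-optimal $L_2$-rate for H\"older continuous regression functions under such noise. Their proof relies on entropy numbers, chaining, peeling, and the inequalities of Bernstein and Talagrand. In this paper, we give a short, self-contained proof that uses none of these tools. We bound one exponential moment of the sample error by a Gaussian integral. The loss and the clipping can be removed from this integral, because a union of intervals does not become longer when their centers move closer together. What remains is a determinant, which we estimate from the power series of the kernel. The argument recovers the calibration inequality, the generalization bound and both convergence rates of KCRR in full, and it requires nothing of the noise distribution except symmetry.
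\end{abstract}

\section{Introduction}\label{sec::intro}

Robust regression is concerned with recovering a regression function from responses that may contain very large errors. A common approach replaces the square loss by a loss that grows slowly, so that no single observation can dominate the fit. The Cauchy loss \citep{black1996robust} grows only logarithmically. The price is that it is not convex, so its empirical minimizer has to be analyzed through a bound that holds uniformly over the hypothesis space.

Much of the theory assumes polynomial moments of the noise. For instance, \citet{feng2015learning} study the correntropy loss under a fourth moment, and \citet{xu2023non} study log-truncated losses under a moment of order between one and two. Noise without a mean is allowed by \citet{feng2018stable}, who consider the correntropy loss and mixtures of symmetric stable laws. It is also allowed by \citet{chinot2019robust} and \citet{kalogridis2026}, whose rates for kernel methods require a convex loss.

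For the Cauchy loss, \citet{wen2025} introduced the \textit{kernel Cauchy ridge regressor} (\textit{KCRR}). They assume that the noise has a symmetric, decreasing density and a finite logarithmic moment, and that the regression function is $\alpha$-H\"older continuous on $\R^d$. Their main result is that the squared $L_2$-error of KCRR decays like $n^{-2\alpha/(2\alpha+d)}$, up to an arbitrarily small loss in the exponent. The proof follows the localization method of \citet[Chapter 7]{steinwart2008support} and imports its main theorems. We know of no other proof of this result.

In this paper, we replace localization by a direct computation. We bound an exponential moment of the penalized sample error over the whole \textit{reproducing kernel Hilbert space} (\textit{RKHS}) at once. By Jensen's inequality, this moment is at most the integral of a supremum of Gaussian bumps. The loss and the clipping act on the centers of the bumps as coordinatewise Lipschitz maps, and replacing these maps by linear ones can only increase the integral. After this replacement, the supremum is an ordinary ridge regression problem and the integral is a determinant. Markov's inequality then gives the oracle inequality.

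Our contributions are the following.

\textit{(i)} We prove an oracle inequality for KCRR whose only complexity term is a log-determinant of the kernel matrix. The only probabilistic inequalities used are those of Jensen and Markov.

\textit{(ii)} We obtain the calibration inequality by comparing two second derivatives, without case distinctions or an intermediate $L_4$-bound.

\textit{(iii)} We deduce all four theorems of \citet{wen2025}, for the same estimator and the same parameter choices. As by-products, the $L_2$-rates need neither a moment nor a density, and the loss in the exponent becomes a logarithmic factor when a bound on the regression function is known.

Section \ref{sec::setting} describes the model and the estimator. Section \ref{sec::main} states the theorems, compares the proofs, and identifies the ideas that we take from earlier work. Section \ref{sec::error} presents the steps of the error analysis, Section \ref{sec::proofs} contains all proofs, and Section \ref{sec::conclusion} concludes.

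\section{Robust Regression with the Cauchy Loss}\label{sec::setting}

In this section, we recall the regression model (Section \ref{sec::model}), the loss (Section \ref{sec::loss}) and the estimator (Section \ref{sec::kcrr}).

\subsection{Robust Regression}\label{sec::model}

Let $\X\subset\R^d$ be compact and non-empty. We observe $n$ independent copies $D=(Z_1,\dots,Z_n)$ of a pair $Z=(X,Y)\in\X\times\R$ with distribution $P$, where
\[
Y=f^*(X)+\epsilon,
\]
the function $f^*$ is measurable with $\|f^*\|_\infty:=\sup_{\X}|f^*|<\infty$, and $\epsilon$ is independent of $X$. We write $\E_P$ for expectation under $P$, $\E_D$ for the sample average, and $P_X$ for the law of $X$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$, and $a\vee b:=\max\{a,b\}$.

\begin{assumption}[Symmetric Noise]\label{ass::sym}
The variables $\epsilon$ and $-\epsilon$ have the same distribution.
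\end{assumption}

\subsection{The Cauchy Loss Function}\label{sec::loss}

For $\sigma>0$, let $\ell(t):=\sigma^2\log(1+t^2/\sigma^2)$. The Cauchy loss is $L(y,t):=\ell(y-t)$. From $\ell'(t)=2\sigma^2t/(\sigma^2+t^2)$ and $\ell''(t)=2\operatorname{Re}\,(1+\mathrm{i}t/\sigma)^{-2}$, we read off
\begin{align}\label{eq::derivatives}
|\ell'|\le\sigma,\qquad |\ell''|\le 2,\qquad |\ell'''|\le 4/\sigma .
\end{align}
Given $M>0$, let $\widehat f:=\max\{-M,\min\{f,M\}\}$ denote the clipped version of a measurable function $f$. Its excess loss and excess risk are
\[
h_f(x,y):=L(y,\widehat f(x))-L(y,f^*(x)),\qquad \mathcal E(f):=\E_Ph_f .
\]
By \eqref{eq::derivatives}, $h_f(x,y)$ is a $\sigma$-Lipschitz function of the value $f(x)$, and for $M\ge\|f^*\|_\infty$,
\begin{align}\label{eq::hbound}
|h_f(x,y)|\le\sigma|\widehat f(x)-f^*(x)|\le 2\sigma M .
\end{align}
Thus $\mathcal E(f)$ is finite for every noise distribution. Working with differences of losses is a standard way to avoid moment conditions; see, e.g., \citet{christmann2009}.

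\citet{wen2025} state their results for the risk $\mathcal R_{L,P}(f):=\E_PL(Y,f(X))$ and its infimum $\mathcal R^*_{L,P}$ over all measurable functions. The next lemma shows that, under their noise assumptions, the two notions of excess risk agree. It serves only to translate our statements into theirs.

\begin{lemma}[Optimality]\label{lem::optimality}
Suppose that $\E\log(1+\epsilon^2)<\infty$ and that the density of $\epsilon$ is a non-increasing function of $|t|$. Then $\mathcal E(f)=\mathcal R_{L,P}(\widehat f)-\mathcal R^*_{L,P}$ for every measurable $f$.
\end{lemma}

\subsection{Kernel Cauchy Ridge Regression}\label{sec::kcrr}

Let $H$ be the RKHS on $\X$ of the Gaussian kernel $k(x,x'):=\exp(-\|x-x'\|_2^2/\gamma^2)$. We take $\gamma\in(0,1]$, which covers the bandwidths treated by \citet[Lemma 6.3]{wen2025}. For $\lambda>0$, KCRR is the clipped version $\widehat f_D$ of any
\begin{align}\label{eq::kcrr}
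f_D\in\argmin_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(Y_i,\widehat f(X_i)).
\end{align}
Our bounds hold simultaneously for all minimizers. All suprema over $H$ below are measurable, since $H$ is separable and the expressions involved are continuous in $f$.

\section{Main Results and Statements}\label{sec::main}

In this section, we state the calibration inequality (Section \ref{sec::calibration}), the generalization bound (Section \ref{sec::generalization}) and the convergence rates (Section \ref{sec::rates}). Each theorem contains the theorem of \citet{wen2025} with the same number. Section \ref{sec::comparison} compares the proofs.

\subsection{Calibration Inequality}\label{sec::calibration}

Fix a constant $b>0$ and put
\[
\kappa:=\frac{b^2}{2b^2+8}\le\min\{b,1\}.
\]
The original statements correspond to $b=4$, for which $\kappa=2/5$. Other values of $b$ let us treat every sequence $\sigma\asymp n^p$ in Theorem \ref{thm::unknown}. By dominated convergence, there is a constant $c_1>0$, depending only on $b$ and the law of $\epsilon$, with $2\,\E\min\{1,|\epsilon|/c_1\}\le\kappa$. We consider parameters satisfying
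\begin{align}\label{eq::parameters}
M\ge\|f^*\|_\infty,\qquad \sigma\ge bM\vee c_1 .
\end{align}

\begin{theorem}\label{thm::calibration}
Let Assumption \ref{ass::sym} and \eqref{eq::parameters} hold. Then every measurable $f:\X\to\R$ satisfies
\[
\mathcal E(f)\le\|\widehat f-f^*\|_{L_2(P_X)}^2\le\kappa^{-1}\mathcal E(f).
\]
\end{theorem}

For $b=4$, the factor on the right is $5/2$, compared with the original factor $8$.

\subsection{Generalization Bound with respect to the Cauchy Risk}\label{sec::generalization}

The remaining results use the same smoothness condition as \citet{wen2025}.

\begin{assumption}[H\"older Continuity]\label{ass::holder}
The function $f^*$ is defined on $\R^d$, and there are $\alpha\in(0,1]$ and $c_\alpha>0$ with $|f^*(x)-f^*(x')|\le c_\alpha\|x-x'\|_2^\alpha$ for all $x,x'$.
\end{assumption}

\begin{theorem}\label{thm::generalization}
Let Assumptions \ref{ass::sym} and \ref{ass::holder} and condition \eqref{eq::parameters} hold. For all $n\ge1$, $\lambda,\tau>0$ and $\gamma,q\in(0,1]$, with probability at least $1-2e^{-\tau}$,
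\begin{align}\label{eq::generalization}
\lambda\|f_D\|_H^2+\mathcal E(f_D)
\le C\Bigl(\lambda\gamma^{-d}+\gamma^{2\alpha}+\frac{\sigma^2}{n}\bigl(\tau+q^{-d-1}\lambda^{-q}\gamma^{-d}\bigr)\Bigr),
\end{align}
where $C$ depends only on $b$, $d$, $\X$, $\alpha$, $c_\alpha$ and $\|f^*\|_\infty$.
\end{theorem}

For fixed $q$, the choice $\tau=\log(2n)\lesssim n^q$ gives the original bound $\lambda\gamma^{-d}+\gamma^{2\alpha}+\sigma^2(n^{-1+q}+\lambda^{-q}\gamma^{-d}n^{-1})$ with probability at least $1-1/n$. The constant is uniform in $M$, $\sigma$, $\lambda$ and $\gamma$.

\subsection{Convergence Rates with respect to the $L_2$-Risk}\label{sec::rates}

When no bound on $\|f^*\|_\infty$ is available, the clipping level grows with the sample size.

\begin{theorem}\label{thm::unknown}
Let Assumptions \ref{ass::sym} and \ref{ass::holder} hold, and let $p\in(0,1/2)$ and $q\in(0,1)$. Choose
\[
M=n^p,\qquad \sigma\asymp n^p,\qquad \lambda\asymp n^{-\frac{1-2p}{1+q}},\qquad \gamma\asymp n^{-\frac{1-2p}{(2\alpha+d)(1+q)}} .
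\]
Then, with probability at least $1-1/n$,
\[
\|\widehat f_D-f^*\|_{L_2(P_X)}^2\lesssim n^{-\frac{2\alpha(1-2p)}{(2\alpha+d)(1+q)}} .
\]
\end{theorem}

When such a bound is known, both $M$ and $\sigma$ can be kept fixed.

\begin{theorem}\label{thm::known}
Let Assumptions \ref{ass::sym} and \ref{ass::holder} hold, let $\|f^*\|_\infty\le M_0$, and let $b=4$. Choose
\[
M=M_0,\qquad \sigma=4M_0\vee c_1,\qquad \lambda\asymp n^{-1},\qquad \gamma\asymp n^{-\frac1{2\alpha+d}} .
\]
Then, with probability at least $1-1/n$,
\[
\|\widehat f_D-f^*\|_{L_2(P_X)}^2\lesssim \log^{d+1}(3n)\, n^{-\frac{2\alpha}{2\alpha+d}} .
\]
In particular, the error is $\lesssim n^{-\frac{2\alpha}{(2\alpha+d)(1+q)}}$ for every $q>0$.
\end{theorem}

As observed by \citet{wen2025}, these rates almost match the lower bound of order $n^{-2\alpha/(2\alpha+d)}$ that \citet{zhao2023minimax} obtain under Cauchy noise.

\subsection{Comparison with Existing Proofs}\label{sec::comparison}

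\subsubsection{Comparison with the Proof by Localization}

\citet{wen2025} control the sample error through a sequence of results from \citet{steinwart2008support}. They bound the entropy numbers of the Gaussian RKHS (Theorem 6.27 there) and convert them into local Rademacher averages (Theorem 7.16, which rests on chaining and contraction). They then apply symmetrization (Proposition 7.10), peeling (Theorem 7.7) and Talagrand's inequality (Theorem 7.5), treat the comparison function by Bernstein's inequality, and solve for a critical radius.

Of these steps, we keep only symmetrization and a one-dimensional contraction argument, and we prove both. The division into calibration, sample error and approximation error is that of \citet{wen2025}, as is the use of the Lipschitz bound \eqref{eq::hbound}. Our approximating function is the usual Gaussian convolution \citep{eberts2013}, which they also use. We add a cutoff, because Assumption \ref{ass::holder} does not make $f^*$ square integrable.

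\subsubsection{Comparison with Offset and Coding Methods}

Symmetrization with a negative quadratic term comes from the offset method of \citet{liang2015}. \citet{kanade2022} apply it to exponential moments and, as we do, absorb a quadratic term into the Lipschitz loss. They then use an exponential Efron--Stein inequality and arrive at an offset Rademacher complexity, which for KCRR would still have to be bounded over the clipped class. Deriving an oracle inequality from a two-sided comparison of empirical and population risks follows \citet{bartlett2006}.

The integral in Lemma \ref{lem::integral} is a penalized Shtarkov integral; \citet{grunwald2017} relate integrals of this type to excess risks. Without the penalty, it is the Wills functional \citep{vitale1996}, which \citet[Theorem 4.1]{mourtada2023} showed to be monotone under Euclidean contractions. We need a weighted version, but only for coordinatewise contractions. It follows from the slicing argument that \citet[Theorem 1.3]{bezdek2018} use for the Kneser--Poulsen problem, whose one-dimensional case is classical.

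The log-determinant is known as the maximum information gain; see \citet{kakade2005} and \citet{janz2026}. It is studied on small cubes by \citet{janz2020}, and the expansion of the Gaussian kernel that we use appears in \citet{steinwart2006explicit}. Tracking the dependence on $q$ in order to obtain a logarithmic factor follows \citet{farooq2019}. Our contribution is to combine these ideas so that the exponential moment for the non-convex, clipped problem is bounded in closed form.

\section{Error Analysis}\label{sec::error}

In this section, we bound the sample error (Section \ref{sec::sample}) and the approximation error (Section \ref{sec::approx}). Define
\[
J(f):=\lambda\|f\|_H^2+\E_Ph_f,\qquad J_D(f):=\lambda\|f\|_H^2+\E_Dh_f .
\]
The objective in \eqref{eq::kcrr} differs from $J_D$ by a term that does not depend on $f$. Hence $f_D$ minimizes $J_D$, and our task is to bound $J(f_D)$.

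\subsection{Bounding the Sample Error}\label{sec::sample}

For $x_1,\dots,x_n\in\X$, let $K:=(k(x_i,x_j))_{i,j\le n}$ be the kernel matrix. We measure the size of $H$ by
\[
\Gamma:=\sup_{x_1,\dots,x_n\in\X}\ \frac12\log\det\Bigl(I+\frac{K}{n\lambda}\Bigr).
\]
In the next two lemmas, $s>0$ is fixed and $\Omega(f):=\pi s^2n\lambda\|f\|_H^2$. The factors $\pi$ appear because $e^{-\pi t^2}$ is a probability density. The first lemma is the step that removes the loss and the clipping.

\begin{lemma}[Gaussian Integral]\label{lem::integral}
Let $x_1,\dots,x_n\in\X$, and let $\phi_1,\dots,\phi_n:\R\to\R$ be $s$-Lipschitz. Then
\[
\int_{\R^n}\sup_{f\in H}\exp\Bigl(-\pi\sum_{i=1}^n\bigl(t_i-\phi_i(f(x_i))\bigr)^2-\Omega(f)\Bigr)\,dt\le e^{\Gamma}.
\]
\end{lemma}

Symmetrization turns this deterministic statement into a bound for the empirical process.

\begin{lemma}[Exponential Moment]\label{lem::moment}
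Let $w_f(x,y):=\phi(x,y,f(x))$, where $\phi$ is bounded, measurable, and $s$-Lipschitz in its last argument. Then
\[
\E\sup_{f\in H}\exp\Bigl(n(\E_P-\E_D)w_f-\frac{\pi n}{2}(\E_P+\E_D)w_f^2-\Omega(f)\Bigr)\le e^{\Gamma}.
\]
\end{lemma}

We apply the lemma to a quadratic polynomial in $h_f$, chosen so that the empirical second moment cancels. This shows that $J_D$ and $J$ are comparable on all of $H$.

\begin{proposition}[Oracle Inequality]\label{prop::oracle}
Let Assumption \ref{ass::sym} and \eqref{eq::parameters} hold, let $\tau>0$, and put $r:=8\pi\sigma^2(\Gamma+\tau)/(\kappa n)$. With probability at least $1-2e^{-\tau}$,
\begin{align}\label{eq::comparable}
|J(f)-J_D(f)|\le\tfrac12J(f)+r\qquad\text{for all }f\in H .
\end{align}
On this event, $J(f_D)\le3\inf_{f\in H}J(f)+4r$.
\end{proposition}

So far, the form of the kernel has played no role. For the Gaussian kernel, $\Gamma$ is bounded by a geometric series.

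\begin{lemma}[Determinant Bound]\label{lem::det}
For all $n\ge1$, $\lambda>0$ and $\gamma,q\in(0,1]$,
\[
\Gamma\le2^{d-1}(1+\operatorname{diam}\X)^d\,q^{-d-1}\lambda^{-q}\gamma^{-d}.
\]
\end{lemma}

\subsection{Bounding the Approximation Error}\label{sec::approx}

It remains to exhibit one function for which $J$ is small.

\begin{proposition}\label{prop::approx}
Let Assumption \ref{ass::holder} hold. There is a function $f_0\in H$ with
\[
\lambda\|f_0\|_H^2+\|f_0-f^*\|_\infty^2\le c_2(\lambda\gamma^{-d}+\gamma^{2\alpha}),
\]
where $c_2$ depends only on $d$, $\X$, $\alpha$, $c_\alpha$ and $\|f^*\|_\infty$.
\end{proposition}

\section{Proofs}\label{sec::proofs}

We give the proofs in the order of the statements. Theorem \ref{thm::calibration} is the only result of Section \ref{sec::main} that is used in Section \ref{sec::proofs4}.

\subsection{Proofs Related to Section \ref{sec::setting}}

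\begin{proof}[Proof of Lemma \ref{lem::optimality}]
Since $1+t^2/\sigma^2\le(1+\sigma^{-2})(1+t^2)$, the risk $\mathcal R_{L,P}(f^*)=\E\ell(\epsilon)$ is finite. Among intervals of a given length, the one centered at zero has the largest probability under the law of $\epsilon$. Hence $|\epsilon-u|$ is stochastically at least as large as $|\epsilon|$, and $\E\ell(\epsilon-u)\ge\E\ell(\epsilon)$ for every $u\in\R$. Conditioning on $X$ gives $\mathcal R^*_{L,P}=\mathcal R_{L,P}(f^*)$, and the claim follows.
\end{proof}

\subsection{Proofs Related to Section \ref{sec::main}}

\begin{proof}[Proof of Theorem \ref{thm::calibration}]
Let $G(u):=\E[\ell(u-\epsilon)-\ell(\epsilon)]$, so that $\mathcal E(f)=\E\,G(\widehat f(X)-f^*(X))$. By \eqref{eq::derivatives}, we may differentiate twice under the expectation. We have $G(0)=0$, and $G'(0)=0$ because $\ell'$ is odd and $\epsilon$ is symmetric. Moreover, \eqref{eq::derivatives} and $\sigma\ge c_1$ give
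\[
2\ \ge\ G''(u)=\E\,\ell''(u-\epsilon)\ \ge\ \ell''(u)-4\,\E\min\{1,|\epsilon|/\sigma\}\ \ge\ \ell''(u)-2\kappa .
\]
Integrating twice from $0$ yields $u^2\ge G(u)\ge\ell(u)-\kappa u^2$. For $|u|\le2M\le2\sigma/b$, the inequality $\log(1+t)\ge t/(1+t)$ shows that $\ell(u)\ge u^2/(1+4/b^2)=2\kappa u^2$. Thus $\kappa u^2\le G(u)\le u^2$ for these $u$. Substitute $u=\widehat f(X)-f^*(X)$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::generalization}]
Take $f_0$ from Proposition \ref{prop::approx}. Since $M\ge\|f^*\|_\infty$, we have $|\widehat f_0-f^*|\le|f_0-f^*|$ on $\X$. Theorem \ref{thm::calibration} therefore gives $J(f_0)\le c_2(\lambda\gamma^{-d}+\gamma^{2\alpha})$. Insert this bound and Lemma \ref{lem::det} into Proposition \ref{prop::oracle}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm::unknown} and \ref{thm::known}]
In Theorem \ref{thm::unknown}, choose $b>0$ such that $\sigma\ge bn^p$ for all $n$. In both theorems, \eqref{eq::parameters} and $\gamma\le1$ then hold for all but finitely many $n$. The exceptional $n$ are absorbed into the constant, because the error never exceeds $(M+\|f^*\|_\infty)^2$. For the other $n$, take $\tau=\log(2n)$. By Theorems \ref{thm::calibration} and \ref{thm::generalization}, with probability at least $1-1/n$, the error is at most $\kappa^{-1}$ times the right-hand side of \eqref{eq::generalization}. Both parameter choices satisfy $\lambda\gamma^{-d}\asymp\gamma^{2\alpha}$.

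In Theorem \ref{thm::unknown}, we have $\tau\lesssim\lambda^{-q}\gamma^{-d}$ and $\sigma^2\lambda^{-q}/n\asymp\lambda$. The bound is therefore of order $\gamma^{2\alpha}$, as claimed.

In Theorem \ref{thm::known}, we use \eqref{eq::generalization} with $q=1/\log(3n)$. Then $\lambda^{-q}\lesssim1$ and $\sigma^2/n\asymp\lambda$, so the bound is of order $\log^{d+1}(3n)\,\gamma^{2\alpha}$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec::error}}\label{sec::proofs4}

\subsubsection{Proofs Related to Section \ref{sec::sample}}

\begin{proof}[Proof of Lemma \ref{lem::integral}]
We begin in one dimension. Consider finitely many weights $W_j>0$ and real numbers $a_j,a_j'$ with $|a_j-a_l|\le|a'_j-a'_l|$ for all $j,l$. We claim that
\begin{align}\label{eq::line}
\int_\R\max_jW_je^{-\pi(t-a_j)^2}\,dt\le\int_\R\max_jW_je^{-\pi(t-a'_j)^2}\,dt .
\end{align}
It suffices to compare the lengths of the sets where the two integrands exceed a given positive level. These sets are unions of intervals $(a_j-\rho_j,a_j+\rho_j)$ and $(a'_j-\rho_j,a'_j+\rho_j)$, with the same indices and the same radii. Let $Q$ be a connected component of the second union, of length $|Q|$. If the intervals with indices $j$ and $l$, possibly equal, lie in $Q$, then
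\[
|a_j-a_l|+\rho_j+\rho_l\le|a'_j-a'_l|+\rho_j+\rho_l\le|Q| .
\]
So the corresponding intervals of the first union cover a set whose diameter, and hence whose length, is at most $|Q|$. Summing over $Q$ proves \eqref{eq::line}.

By separability and monotone convergence, it suffices to prove the lemma with the supremum restricted to a finite subset of $H$. Apply \eqref{eq::line} to $t_1,\dots,t_n$ in turn, each time collecting the remaining factors in the weights. This replaces every $\phi_i(f(x_i))$ by $sf(x_i)$ without decreasing the integral. With $g:=sf$ and $\mathbf g:=(g(x_i))_{i\le n}$, the exponent becomes $-\pi(\|t-\mathbf g\|_2^2+n\lambda\|g\|_H^2)$.

Let $A:=I+K/(n\lambda)$ and $v:=A^{-1}t$. Since $v^\top\mathbf g=\langle g,\sum_iv_ik(\cdot,x_i)\rangle_H$, completing squares gives
\[
\|t-\mathbf g\|_2^2\ge2v^\top(t-\mathbf g)-v^\top v,
\qquad
n\lambda\|g\|_H^2\ge2v^\top\mathbf g-\frac{v^\top Kv}{n\lambda}.
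\]
The right-hand sides add up to $2v^\top t-v^\top Av=t^\top A^{-1}t$. Hence the integral is at most
\[
\int_{\R^n}e^{-\pi t^\top A^{-1}t}\,dt=(\det A)^{1/2}\le e^\Gamma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem::moment}]
Denote the exponent in the statement by $S_f$. For $v\in\R^n$, put
\[
T_f(v,D):=\sum_{i=1}^n\bigl(2v_iw_f(Z_i)-\pi w_f(Z_i)^2\bigr)-\Omega(f).
\]
Let $D'$ be an independent copy of $D$, and let $\mathbf 1:=(1,\dots,1)$. Then $S_f$ is the conditional expectation of $\frac12T_f(\mathbf 1,D')+\frac12T_f(-\mathbf 1,D)$ given $D$. In this sum, exchanging $Z_i$ and $Z_i'$ has the same effect as reversing the $i$-th sign in both $\mathbf 1$ and $-\mathbf 1$. Such exchanges preserve the law of $(D,D')$.

Let $V$ be independent of $(D,D')$ with density $e^{-\pi\|t\|_2^2}$ on $\R^n$, and let $\zeta$ be its vector of signs. Since $\E|V_i|=1/\pi$, we have $\E[\pi V\mid\zeta]=\zeta$. Consequently,
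\begin{align*}
\E\sup_fe^{S_f}
&\le\E\sup_f\exp\bigl(\tfrac12T_f(\zeta,D')+\tfrac12T_f(-\zeta,D)\bigr)\\
&\le\E\sup_fe^{T_f(\zeta,D)}
\ \le\ \E\sup_fe^{T_f(\pi V,D)} .
\end{align*}
The first step is Jensen's inequality given $D$, followed by the exchanges. The second uses $e^{(a+a')/2}\le(e^a+e^{a'})/2$ and the fact that $(\zeta,D')$ and $(-\zeta,D)$ are both distributed as $(\zeta,D)$. The third is Jensen's inequality given $(\zeta,D)$, as $T_f$ is affine in $v$. Finally,
\[
T_f(\pi t,D)-\pi\|t\|_2^2=-\pi\sum_{i=1}^n\bigl(t_i-w_f(Z_i)\bigr)^2-\Omega(f).
\]
So, given $D$, the last expectation is the integral in Lemma \ref{lem::integral} with $x_i=X_i$ and $\phi_i=\phi(X_i,Y_i,\cdot)$. It is therefore at most $e^\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop::oracle}]
Let $\eta:=\kappa/(8\pi\sigma^2)$, fix a sign, and set
\[
u_f:=\pm\eta h_f,\qquad w_f:=u_f-2\pi u_f^2 .
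\]
By \eqref{eq::hbound} and $\kappa M\le bM\le\sigma$, we have $|u_f|\le1/(4\pi)$. On this range, the map $u\mapsto u-2\pi u^2$ is $2$-Lipschitz and vanishes at $0$. Hence Lemma \ref{lem::moment} applies with $s=2\eta\sigma$, and $w_f^2\le4u_f^2$. The latter bound gives
\begin{align*}
(\E_P-\E_D)w_f-\frac\pi2(\E_P+\E_D)w_f^2
&\ge(\E_P-\E_D)(u_f-2\pi u_f^2)-2\pi(\E_P+\E_D)u_f^2\\
&=(\E_P-\E_D)u_f-4\pi\E_Pu_f^2 .
\end{align*}
By Lemma \ref{lem::moment} and Markov's inequality, with probability at least $1-e^{-\tau}$, all $f\in H$ satisfy
\[
n(\E_P-\E_D)u_f\le4\pi n\eta^2\bigl(\E_Ph_f^2+\sigma^2\lambda\|f\|_H^2\bigr)+\Gamma+\tau .
\]
Intersect the events for the two signs, divide by $n\eta$, and use \eqref{eq::hbound}. Since $4\pi\eta\sigma^2=\kappa/2$, we obtain
\[
|J(f)-J_D(f)|\le\frac\kappa2\Bigl(\|\widehat f-f^*\|_{L_2(P_X)}^2+\lambda\|f\|_H^2\Bigr)+r .
\]
Theorem \ref{thm::calibration} and $\kappa\le1$ now give \eqref{eq::comparable}. On this event, for every $f\in H$,
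\[
J(f_D)\le2J_D(f_D)+2r\le2J_D(f)+2r\le3J(f)+4r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem::det}]
For positive semidefinite matrices $A$ and $B$, we have $(I+A)^{-1}\preceq I$, and so
\[
\frac{\det(I+A+B)}{\det(I+A)}=\det\bigl(I+B^{1/2}(I+A)^{-1}B^{1/2}\bigr)\le\det(I+B).
\]
Thus $\Delta(A):=\log\det(I+A/(n\lambda))$ is subadditive on such matrices. By continuity, this extends to convergent series.

Cover $\X$ by $N\le(1+\operatorname{diam}\X)^d\gamma^{-d}$ disjoint half-open cubes of side $\gamma$. Let $\Pi_j$ be the coordinate projection of $\R^n$ onto the indices $i$ for which $x_i$ lies in the $j$-th cube. Since $\sum_j\Pi_j=I$ and $\det(I+CC^\top)=\det(I+C^\top C)$ for every matrix $C$,
\[
\Delta(K)\le\sum_{j=1}^N\Delta(K^{1/2}\Pi_jK^{1/2})=\sum_{j=1}^N\Delta(\Pi_jK\Pi_j).
\]
Fix $j$, let $z$ be the center of the $j$-th cube, and put $u_i:=(x_i-z)/\gamma\in[-\frac12,\frac12]^d$ for the points in this cube. Expanding $e^{2\langle u_i,u_l\rangle}$ in multi-indices $\nu\in\mathbb N_0^d$ gives
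\[
k(x_i,x_l)=\sum_\nu v_{\nu,i}v_{\nu,l},\qquad
v_{\nu,i}:=\bigl(2^{|\nu|}/\nu!\bigr)^{1/2}u_i^\nu\,e^{-\|u_i\|_2^2}.
\]
Set $v_{\nu,i}:=0$ for the other points. Then $\Pi_jK\Pi_j=\sum_\nu v_\nu v_\nu^\top$ and $\|v_\nu\|_2^2\le n2^{-|\nu|}$. For $q\in(0,1]$ and $t\ge0$, we have $\log(1+t)\le t^q/q$ and $1-2^{-q}\ge q/2$. Therefore
\[
\Delta(\Pi_jK\Pi_j)\le\sum_\nu\log\Bigl(1+\frac{2^{-|\nu|}}{\lambda}\Bigr)
\le\frac{\lambda^{-q}}{q\,(1-2^{-q})^{d}}\le2^dq^{-d-1}\lambda^{-q}.
\]
Summing over the $N$ cubes and dividing by $2$ proves the lemma.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec::approx}}

\begin{proof}[Proof of Proposition \ref{prop::approx}]
Let $U$ be the set of points within distance $1$ of $\X$, and put $F:=f^*\mathbf 1_U$ and $B:=c_\alpha+\|f^*\|_\infty$. Then $|F|\le B$. Considering $\|t\|_2\le1$ and $\|t\|_2>1$ separately, we also get $|F(x-t)-f^*(x)|\le B\|t\|_2^\alpha$ for all $x\in\X$ and $t\in\R^d$. Let $\varphi$ be the density of $\mathcal N(0,\gamma^2I_d/4)$, and define $f_0:=\varphi*F$ on $\X$. By Jensen's inequality,
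\[
\|f_0-f^*\|_\infty^2\le B^2\Bigl(\int\|t\|_2^2\,\varphi(t)\,dt\Bigr)^{\alpha}=B^2(d/4)^\alpha\gamma^{2\alpha}.
\]
Since $\varphi*\varphi$ is the density of $\mathcal N(0,\gamma^2I_d/2)$, the functions $\Phi_x:=(\pi\gamma^2)^{d/4}\varphi(x-\cdot)$ satisfy $\langle\Phi_x,\Phi_{x'}\rangle=k(x,x')$ in $L_2(\R^d)$. By the feature map description of an RKHS \citep[Theorem 4.21]{steinwart2008support}, every function $x\mapsto\langle g,\Phi_x\rangle$ belongs to $H$ and has norm at most $\|g\|_{L_2(\R^d)}$. The choice $g=(\pi\gamma^2)^{-d/4}F$ gives $f_0$. Hence $f_0\in H$ and $\|f_0\|_H^2\le\pi^{-d/2}B^2\operatorname{vol}(U)\,\gamma^{-d}$.
\end{proof}

\section{Conclusion}\label{sec::conclusion}

We have given an elementary proof of the calibration inequality, the generalization bound and the almost minimax-optimal rates that \citet{wen2025} established for KCRR. The sample error is controlled by one Gaussian integral, which a comparison of intervals on the real line reduces to a determinant. The proof of the oracle inequality uses the Cauchy loss only through its Lipschitz constant and the calibration inequality. It therefore applies equally to other clipped kernel estimators whose loss has these two properties, whether or not that loss is convex.

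\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2006)]{bartlett2006}
Peter L. Bartlett and Shahar Mendelson.
Empirical minimization.
\emph{Probability Theory and Related Fields}, 135:311--334, 2006.

\bibitem[Bezdek and Nasz\'odi(2018)]{bezdek2018}
K\'aroly Bezdek and M\'arton Nasz\'odi.
The Kneser--Poulsen conjecture for special contractions.
\emph{Discrete \& Computational Geometry}, 60, 2018. arXiv:1701.05074.

\bibitem[Black and Anandan(1996)]{black1996robust}
Michael J. Black and P. Anandan.
The robust estimation of multiple motions: Parametric and piecewise-smooth flow fields.
\emph{Computer Vision and Image Understanding}, 63(1):75--104, 1996.

\bibitem[Chinot(2019)]{chinot2019robust}
Geoffrey Chinot.
Robust learning and complexity dependent bounds for regularized problems.
arXiv:1902.02238, 2019.

\bibitem[Christmann et~al.(2009)]{christmann2009}
Andreas Christmann, Arnout Van Messem, and Ingo Steinwart.
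On consistency and robustness properties of support vector machines for heavy-tailed distributions.
\emph{Statistics and Its Interface}, 2:311--327, 2009.

\bibitem[Eberts and Steinwart(2013)]{eberts2013}
Mona Eberts and Ingo Steinwart.
Optimal regression rates for SVMs using Gaussian kernels.
\emph{Electronic Journal of Statistics}, 7:1--42, 2013.

\bibitem[Farooq and Steinwart(2019)]{farooq2019}
Muhammad Farooq and Ingo Steinwart.
Learning rates for kernel-based expectile regression.
\emph{Machine Learning}, 108:203--227, 2019.

\bibitem[Feng and Ying(2018)]{feng2018stable}
Yunlong Feng and Yiming Ying.
Learning with correntropy-induced losses for regression with mixture of symmetric stable noise.
arXiv:1803.00183, 2018.

\bibitem[Feng et~al.(2015)]{feng2015learning}
Yunlong Feng, Xiaolin Huang, Lei Shi, Yuning Yang, and Johan A. K. Suykens.
Learning with the maximum correntropy criterion induced losses for regression.
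\emph{Journal of Machine Learning Research}, 16(30):993--1034, 2015.

\bibitem[Gr\"unwald and Mehta(2017)]{grunwald2017}
Peter D. Gr\"unwald and Nishant A. Mehta.
A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity.
arXiv:1710.07732, 2017.

\bibitem[Janz et~al.(2020)]{janz2020}
David Janz, David R. Burt, and Javier Gonz\'alez.
Bandit optimisation of functions in the Mat\'ern kernel RKHS.
arXiv:2001.10396, 2020.

\bibitem[Janz et~al.(2026)]{janz2026}
David Janz, Arya Akhavan, and Alexandre B. Tsybakov.
Maximum effective dimension and information gain.
arXiv:2608.24450, 2026.

\bibitem[Kakade et~al.(2005)]{kakade2005}
Sham M. Kakade, Matthias W. Seeger, and Dean P. Foster.
Worst-case bounds for Gaussian process models.
In \emph{Advances in Neural Information Processing Systems}, volume 18, 2005.

\bibitem[Kalogridis(2026)]{kalogridis2026}
Ioannis Kalogridis.
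Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence.
arXiv:2606.22993, 2026.

\bibitem[Kanade et~al.(2022)]{kanade2022}
Varun Kanade, Patrick Rebeschini, and Tomas Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461, 2022.

\bibitem[Liang et~al.(2015)]{liang2015}
Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem[Mourtada(2023)]{mourtada2023}
Jaouad Mourtada.
Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279, 2023.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008support}
Ingo Steinwart and Andreas Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\bibitem[Steinwart et~al.(2006)]{steinwart2006explicit}
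Ingo Steinwart, Don Hush, and Clint Scovel.
An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels.
\emph{IEEE Transactions on Information Theory}, 52(10):4635--4643, 2006.

\bibitem[Vitale(1996)]{vitale1996}
Richard A. Vitale.
The Wills functional and Gaussian processes.
\emph{The Annals of Probability}, 24(4):2172--2178, 1996.

\bibitem[Wen et~al.(2025)]{wen2025}
Hongwei Wen, Annika Betken, and Wouter Koolen.
On the robustness of kernel ridge regression using the Cauchy loss function.
arXiv:2503.20120, 2025.

\bibitem[Xu et~al.(2023)]{xu2023non}
Lihu Xu, Fang Yao, Qiuran Yao, and Huiming Zhang.
Non-asymptotic guarantees for robust statistical learning under infinite variance assumption.
\emph{Journal of Machine Learning Research}, 24(92):1--46, 2023.

\bibitem[Zhao and Yang(2023)]{zhao2023minimax}
Bingxin Zhao and Yuhong Yang.
Minimax rates of convergence for nonparametric location-scale models.
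arXiv:2307.01399, 2023.

\end{thebibliography}

\end{document}
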